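# Two Potentials: Sharp High-Probability Regret for Adversarial Linear Bandits on the Euclidean Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax high-probability regret of adversarial linear bandits on the high-dimensional Euclidean ball, including its leading constant. Against adaptive adversaries, at confidence $1-\delta\ge1/2$, it is asymptotic to
$$\sqrt{dT\log(T/d)}+\sqrt{dT\log(T/d)+4T\log(1/\delta)}$$
whenever $d\to\infty$ and this expression is $o(T)$. The upper bound is nonasymptotic and holds in every dimension. We also give an anytime algorithm, using $O(d)$ time and memory per round, with regret $(2+\varepsilon)\sqrt{dT\log(T/d)}+O_\varepsilon(\sqrt{T(d+\log(1/\delta))})$. Its analysis applies one potential twice: to the learner's state, and to the part of the cumulative loss missing from that state. The lower bound conceals a drift by a feedback coding scheme and builds the comparator from the learner's own observations. Since coefficient $1$ is achievable against a fixed comparator, choosing the comparator in hindsight costs at least a factor of two.

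## 1 Introduction

In an adversarial linear bandit on the unit ball $B_2^d$, a learner repeatedly selects $a_t\in B_2^d$ and sees the single number $\langle a_t,\theta_t\rangle$. The loss vector $\theta_t\in B_2^d$ may depend on everything that happened before round $t$. We study the realised regret
$$\mathrm{Reg}_T=\sum_{t\le T}\langle a_t,\theta_t\rangle-\min_{u\in B_2^d}\sum_{t\le T}\langle u,\theta_t\rangle .$$

Bubeck et al. [2012, Theorem 6] bound the expected regret against a fixed action by $3\sqrt{dT\log T}$. Mayo [2026, Theorem 1] obtained the same polynomial rate for realised regret. With probability $1-\delta$, his algorithm satisfies, for all $T$,
$$\mathrm{Reg}_T\le C_0\sqrt{dT\log(eT)\{\log(e/\delta)+\log\log(e^2T)\}}.\tag{1}$$
Put $\ell_T=\max\{1,\log(T/d)\}$ and $L=\log(1/\delta)$. Our first result has the same model, anytime validity and computational cost as (1).

**Theorem 1 (Anytime regret with the optimal constant).** *Let $d\ge2$, $\delta\in(0,1)$ and $\varepsilon\in(0,1]$, and run Algorithm 1 with accuracy $\varepsilon/10$. For any adaptive adversary, with probability at least $1-\delta$, every $T\ge1$ satisfies*
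$$\mathrm{Reg}_T\le(2+\varepsilon)\sqrt{dT\ell_T}+C_\varepsilon\sqrt{T(d+L)},$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

No coefficient below $2$ works for all $d$, even with a known horizon and unlimited computation. This follows from our second result, which also gives the precise dependence on confidence. Let $\mathfrak R(d,T,\delta)$ be the infimum of those $x$ for which some learner has $\mathbb P(\mathrm{Reg}_T>x)\le\delta$ against every adaptive adversary. Define
$$R=\sqrt{dT\ell_T}+\sqrt{T(d\ell_T+4L)}.\tag{2}$$

**Theorem 2 (Minimax regret at every confidence level).** *If $\delta\le1/2$, $d\to\infty$ and $T/(d+L)\to\infty$, then*
$$\mathfrak R(d,T,\delta)=(1+o(1))R.$$

The condition on $T$ is equivalent to $R=o(T)$. No other relation among $d$, $T$ and $\delta$ is assumed.

**Approach.** Split the cumulative gain $-\sum_t\theta_t$ into the learner's state $x$ and an unobserved residual $y$. The best action earns at most $\|x\|+\|y\|$, and we smooth the two norms with the same potential. Estimation noise raises both potentials. Exploration keeps the first increase small. The learner controls the second by continually moving mass from $x$ to $y$, and a monotonicity inequality shows that one transfer rate works for every possible $y$. Each potential then costs $\sqrt{dT\ell_T}$.

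**High confidence and the lower bound.** Attaining the term $4L$ in (2) uses a second algorithm, whose exploration follows a covariance matrix. For the lower bound, the adversary penalises excessive exploration along the current leader and conceals a drift perpendicular to it. A Fisher information recursion shows that the drift remains hidden. A change of measure accounts for the additional regret available with probability $\delta$.

**Outline.** Section 2 fixes the model, Section 3 gives the anytime algorithm, and Section 4 proves Theorem 1. Section 5 states the two halves of Theorem 2 and compares them with fixed-comparator regret. Appendices A and B prove those two halves.

### 1.1 Related work

Table 1 lists the closest bounds. Its second and third rows use the specialisations to the ball reported by Mayo [2026].

*Table 1. Regret on the ball. All rows except the first concern realised regret with high probability.*

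| Reference | Bound | Horizon | Work per round |
|---|---|---|---|
| Bubeck et al. [2012] | $3\sqrt{dT\log T}$ | tuned | $O(d)$ |
| Abernethy and Rakhlin [2009] | $\widetilde O(d^{3/2}\sqrt T)$ | tuned | $O(d)$ |
| Zimmert and Lattimore [2022] | $\widetilde O(d\sqrt T)$ | tuned | polynomial |
| Mayo [2026] | (1) | anytime | $O(d)$ |
| **Theorem 1** | $(2+\varepsilon)\sqrt{dT\ell_T}+C_\varepsilon\sqrt{T(d+L)}$ | anytime | $O(d)$ |
| **Theorem 2** | $(1+o(1))R$, upper and lower | tuned | polynomial |

Bubeck et al. [2018] and Kerdreux et al. [2021] obtain $\widetilde O(\sqrt{dT})$ pseudo-regret on other curved sets. Jacobsen et al. [2026] show that this rate is optimal on the ball up to logarithms at long horizons. Gerchinovitz and Lattimore [2016] prove confidence-dependent lower bounds for finitely many arms. Li et al. [2019] show that a factor $\sqrt{\log T}$ is necessary when action sets change over time. These results do not identify leading constants. Appendix C records the techniques we borrow.

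## 2 Problem setting

We work with gains $g_t=-\theta_t$ and observations $Y_t=\langle a_t,g_t\rangle$. With $S_T=\sum_{t\le T}g_t$,
$$\mathrm{Reg}_T=\|S_T\|-\sum_{t\le T}Y_t .$$
An adaptive adversary knows the learner's strategy and past draws, may randomise, and fixes $g_t\in B_2^d$ before the current draw. In the upper bounds, $\mathbb E_t$ conditions on everything preceding that draw, including $g_t$. In the lower bound the adversary uses only past actions and observations. We may therefore describe the learner there by the conditional law of $a_t$ given $(a_s,Y_s)_{s<t}$.

**Notation.** Vector norms are Euclidean, matrix norms are operator norms, and $x_+=\max\{x,0\}$. The direction of the zero vector is an arbitrary fixed unit vector. Constants $C$ are absolute and constants $C_\varepsilon$ depend only on $\varepsilon$. Both may vary from line to line.

## 3 Exploration with continual contraction

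### 3.1 The potential

Let $v(s)=\sqrt{1+2\log(1+s)}$. For $t\ge1$, $h\ge0$ and $s=h/\sqrt{dt}$, define
$$V_t(h)=\sqrt{dt}\,\{v(s)+2\},\qquad p_t(h)=V_t'(h)=\frac1{(1+s)v(s)},\qquad\omega_t(h)=\frac{v(s)+1}2\sqrt{\frac dt}.$$
As functions of $h$, $p_t$ decreases from $1$ and $\omega_t$ increases. The potential is $\Psi_t(x)=\|x\|-V_t(\|x\|)$. It is convex and nondecreasing in $h=\|x\|$, with gradient $(1-p_t(h))x/h$.

**Lemma 3 (Properties of the potential).** *Let $h=\|x\|$.*

*(a) For every $w$, $\Psi_t(x+w)\le\Psi_t(x)+\langle\nabla\Psi_t(x),w\rangle+\omega_t(h)p_t(h)\|w\|^2/d$.*

*(b) For $t\ge2$, $\Psi_t(x)\le\Psi_{t-1}(x)-\omega_t(h)$.*

*(c) If $h\le2t$, then $\omega_t(h)\le\sqrt{d(\ell_t+4)/t}$ and $V_t(h)\le\sqrt{dt\ell_t}+4\sqrt{dt}$.*

*Proof.* The function $p_t$ is a product of positive, decreasing, convex functions, so it is convex. Hence $(1-p_t(h))/(2h)$ is nonincreasing. This ratio is the derivative of $\Psi_t$ with respect to $\|x\|^2$, so $\Psi_t$ is concave in $\|x\|^2$. Its tangent inequality gives (a), because $v(s)\le1+s$ and
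$$\frac{1-p_t(h)}{2h}=\frac{p_t(h)}{2\sqrt{dt}}\Bigl(v(s)+\frac{v(s)-1}s\Bigr)\le\frac{\omega_t(h)p_t(h)}d .$$
For (b), $sv'(s)\le1$ gives $\partial_tV_t(h)=\frac12\sqrt{d/t}\,\{v(s)+2-sv'(s)\}\ge\omega_t(h)$, and $\omega_t(h)$ decreases in $t$. For (c), use $v(s)^2\le1+2\log3+\ell_t\le4+\ell_t$. ∎

### 3.2 Sampling and contraction

Fix an accuracy $\varepsilon\le1/10$, and put
$$n=4d+L,\qquad\gamma_t=\varepsilon\sqrt{(d\ell_t+n)/t}.$$
This sequence decreases for $t\ge n$. Let $t_0$ be the least integer $t\ge n$ with $\gamma_t\le\varepsilon^3/8$. Then $t_0\le C_\varepsilon n$.

**Algorithm 1.** Play $0$ through round $t_0$, and set $x_{t_0}=0$. For $t>t_0$:

1. Let $h$ and $e_t$ be the norm and direction of $x_{t-1}$. Set $q_t=\max\{p_t(h),\gamma_t\}$ and $c_t=(\omega_t(h)+2\gamma_t)/q_t$.
2. Independently draw $Z_t\sim\mathrm{Bernoulli}(q_t)$ and a uniform $\sigma_t\in\{-1,1\}^d$.
3. Play $a_t=(1-Z_t)e_t+Z_t\sigma_t/\sqrt d$, and set $\hat g_t=Z_t\sqrt d\,Y_t\sigma_t/q_t$.
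4. Let $x_t$ be the projection of $x_{t-1}+\hat g_t-c_te_t$ onto the centred ball of radius $t$.

### 3.3 Computation

The algorithm stores one vector and performs $O(d)$ operations per round. It does not use the horizon.

## 4 Regret analysis

For $t\ge t_0$, define the residual $y_t=\sum_{t_0<s\le t}g_s-x_t$. Then $\|x_t\|\le t$ and $\|y_t\|\le2t$. Let
$$\Delta_t=\Psi_t(x_t)+\Psi_t(y_t)-\Psi_{t-1}(x_{t-1})-\Psi_{t-1}(y_{t-1})-Y_t .$$

**Proposition 4 (One-round inequality).** *There is an absolute $c_0>0$ such that, for $t>t_0$ and $\lambda_t=c_0\varepsilon^2\gamma_t$,*
$$\mathbb E_t\exp\{\lambda_t(\Delta_t-5\gamma_t)\}\le1 .$$

Steps 1–3 prove the proposition, and Steps 4–5 deduce Theorem 1.

**Step 1: Expand both potentials.** Suppress $t$. Let $p,\omega,z$ be the values of $p_t,\omega_t,\nabla\Psi_t$ associated with $x_{t-1}$, and let $p',\omega',z'$ be those associated with $y_{t-1}$. In particular $z=(1-p)e$. Put
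$$\kappa=\omega p/d,\qquad\kappa'=\omega'p'/d,\qquad\Gamma=1-\langle z',e\rangle\in[p',2].$$
Lemma 3(c) gives
$$\omega,\omega'\le\frac\gamma\varepsilon,\qquad c\le\frac{2\gamma}{\varepsilon q}\le\frac2\varepsilon,\qquad\kappa+\kappa'\le\frac{\gamma(p+p')}\varepsilon.\tag{3}$$
The ball of radius $t$ contains both $0$ and $\sum_{t_0<s\le t}g_s$. Projection therefore increases neither the norm of the state nor that of the residual. By Lemma 3(a,b), $\Delta_t\le U$, where
$$U=-\omega-\omega'-Y+\langle z,\hat g-ce\rangle+\langle z',g-\hat g+ce\rangle+\kappa\|\hat g-ce\|^2+\kappa'\|g-\hat g+ce\|^2 .$$

**Step 2: Bound the mean.** We have $\mathbb E_t\hat g=g$, $\mathbb E_t\|\hat g\|^2\le d/q$ and $\mathbb E_tY\ge\langle z,g\rangle-\gamma$. Since $\langle z'-z,e\rangle=p-\Gamma$,
$$\mathbb E_tU\le-\omega-\omega'+\gamma+c(p-\Gamma)+\frac{\omega p+\omega'p'}q+(\kappa+\kappa')(2c+c^2).$$
By (3) and $\gamma\le\varepsilon^3/8$, the last term is at most $\gamma(p+p')/q\le\gamma(1+\Gamma/q)$. Also,
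$$c(p-\Gamma)\le\omega(p-p')/q+2\gamma(1-\Gamma/q).$$
Because $p_t$ and $\omega_t$ are monotone in opposite directions,
$$\omega(p-p')+\omega p+\omega'p'=(\omega+\omega')p+(\omega-\omega')(p-p')\le(\omega+\omega')q .$$
This is the inequality that lets the learner contract without knowing the residual. Combining these estimates,
$$\mathbb E_tU\le4\gamma-\gamma\Gamma/q.\tag{4}$$

**Step 3: Bound the fluctuations.** Write $U=U_0+ZU_1$, where $U_0$ is predictable,
$$U_1=\frac{\langle k,\sigma\rangle\langle g,\sigma\rangle}q+\frac{(\omega p+\omega'p')\langle g,\sigma\rangle^2}{q^2}+\Bigl\langle e-\frac\sigma{\sqrt d},g\Bigr\rangle,$$
and $k=z-z'-2\kappa ce-2\kappa'(g+ce)$. We have $\|z-z'\|\le p+\sqrt{2\Gamma}$, while (3) gives
$$\|k-(z-z')\|\le p+p'\le\sqrt{2(q+\Gamma)},\qquad\omega p+\omega'p'\le q(p+p')/\varepsilon .$$
Khintchine's inequality and Cauchy–Schwarz now yield
$$(\mathbb E_t|U_1|^j)^{1/j}\le jK\quad(j\ge1),\qquad K=\frac{C\sqrt{q+\Gamma}}{\varepsilon q}.$$
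Since $\lambda K\le Cc_0$, expanding the exponential gives, for small $c_0$,
$$\log\mathbb E_te^{\lambda ZU_1}\le q(\mathbb E_te^{\lambda U_1}-1)\le\lambda q\,\mathbb E_tU_1+Cq\lambda^2K^2 .$$
The last term is at most $\lambda\gamma(1+\Gamma/q)$ once $c_0$ is small enough. With (4), we obtain $\log\mathbb E_te^{\lambda U}\le5\lambda\gamma$. This proves Proposition 4.

**Step 4: Cover all horizons.** Let $T_j=2^jt_0$. By Jensen's inequality, Proposition 4 remains true with $\lambda_{T_j}$ in place of $\lambda_t$ for $t\le T_j$. Apply Ville's inequality with failure probability $\delta/(2j^2)$ for each $j\ge1$. With probability at least $1-\delta$, whenever $T_{j-1}<T\le T_j$,
$$\sum_{t_0<t\le T}(\Delta_t-5\gamma_t)\le\frac{L+\log(2j^2)}{\lambda_{T_j}}\le C_\varepsilon\sqrt{Tn}.$$
The second inequality uses $T_j\le2T$ and $d\ell_{T_j}+n\ge j+L$.

**Step 5: Conclude Theorem 1.** If $T\le t_0$, then $\mathrm{Reg}_T\le T\le\sqrt{Tt_0}$. Otherwise $\|S_T\|\le t_0+\|x_T\|+\|y_T\|$. Telescoping, with $\Psi_{t_0}(0)\le0$, gives
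$$\mathrm{Reg}_T\le t_0+2V_T(2T)+\sum_{t_0<t\le T}\Delta_t .$$
Finally, $\sum_{t\le T}\gamma_t\le2\varepsilon\sqrt{T(d\ell_T+n)}$. Lemma 3(c) and Step 4 therefore bound the regret by $(2+10\varepsilon)\sqrt{dT\ell_T}+C_\varepsilon\sqrt{Tn}$. ∎

## 5 Upper and lower bounds at every confidence level

Theorem 2 follows from Theorems 5 and 7 below, since $\sqrt{dT}=o(R)$ and $R=o(T)$ under its hypotheses.

### 5.1 Sharp upper bound

Fix $T$ and define new parameters
$$\Lambda=\frac{d\ell_T}4+L+3d,\quad\eta=\sqrt{\frac{d\ell_T}{4T}},\quad\lambda=\sqrt{\frac\Lambda T},\quad\varepsilon=\lambda^{1/8},\quad\gamma=\varepsilon\lambda,\quad B=2\sqrt{\log\frac1\gamma}.$$
The algorithm below is used when $\lambda$ is smaller than a suitable absolute constant. It maintains means $z_t$ and exploration probabilities $p_t$.

Call $u\in\mathbb R^d$ *live* in round $t$ if $\sum_{s<t}\|u-z_s\|^2/p_s\le T/\varepsilon^2$. Call round $t$ *cautious* if $p_t<2\varepsilon^7$ and some live $u$ has $\|u-z_t\|>\varepsilon^2$.

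**Algorithm 2.** Start from $F_0=0$. For $t=1,\dots,T$:

1. Let $N(z_t,C_t)$ have density proportional to $\exp\{\eta(F_{t-1}(u)-\nu\|u\|^2)\}$, with $\nu$ chosen so that $\|z_t\|^2+\operatorname{tr}C_t=1$.
2. Let $e_t$ be the direction of $z_t$. Set $p_t=\max\{1-\|z_t\|,\gamma\}$ and $G_t=I-(1-p_t)e_te_t^\top$.
3. Take an orthonormal eigenbasis $(v_i)$ of $G_t^{1/2}C_tG_t^{1/2}$ and independent uniform signs $\varsigma_i$. Put $\sigma_t=G_t^{1/2}\sum_i\varsigma_iv_i$.
4. Independently draw $Z_t\sim\mathrm{Bernoulli}(p_t)$. If $Z_t=0$, play $e_t$ and set $\hat g_t=Y_te_t$. Otherwise play $\sigma_t/\sqrt T$ and set $\hat g_t=\operatorname{clip}_{[-B,B]}(\sqrt T\,Y_t)\,\sigma_t/p_t$.
5. With $X_t(u)=\langle u-z_t,\hat g_t\rangle$, set $F_t=F_{t-1}+f_t$, where
$$f_t(u)=X_t(u)+\frac{\mu_t}2X_t(u)^2+b_t\|u-z_t\|^2,$$
$$\mu_t=\frac\lambda{1-p_t/2-\varepsilon},\qquad b_t=\frac{49\gamma+6\lambda\mathbf 1\{t\text{ cautious}\}}{p_t}.$$

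Each $F_t$ is a convex quadratic. The second moment in line 1 decreases continuously from $\infty$ to $0$ over the admissible $\nu$, so the required value exists. After the first round the live set is a ball or is empty. A round thus needs two eigendecompositions, basic matrix operations, and one monotone scalar equation.

**Theorem 5 (Sharp upper bound).** *For all $d\ge2$, $T\ge1$ and $\delta\in(0,1)$,*
$$\mathfrak R(d,T,\delta)\le R\{1+C(R/T)^{1/8}\}+C\sqrt{dT}.$$

Appendix A gives the proof.

### 5.2 Fixed-comparator separation

If the comparator is fixed in advance, the second potential of Section 4 is unnecessary.

**Proposition 6.** *Run Algorithm 1 with $t_0=0$, $\gamma_t=c_t=0$ and no projection. For every adaptive adversary, every $T$ and every fixed $u\in B_2^d$,*
$$\mathbb E\sum_{t\le T}\langle u-a_t,g_t\rangle\le\sqrt{dT\ell_T}+4\sqrt{dT}.$$

*Proof.* Set $\Psi_0(0)=0$, so that Lemma 3(b) also holds for $t=1$ at the origin. Lemma 3(a,b) gives $\mathbb E_t[\Psi_t(x_t)-Y_t]\le\Psi_{t-1}(x_{t-1})$. Since $\mathbb Ex_T=\mathbb ES_T$, convexity yields $\Psi_T(\mathbb ES_T)\le\mathbb E\sum_tY_t$. Now apply Lemma 3(c). ∎

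By Theorem 2, in high dimension even the minimax median of the realised regret is asymptotically twice this bound.

### 5.3 Lower bound

The adversary keeps a provisional comparator and a decreasing exploration allowance. When the learner exceeds the allowance, the gain points along the provisional comparator. Otherwise it consists of noise and a small perpendicular drift. The adversary subtracts from the drift what the feedback has revealed and adds a multiple of that amount to the comparator. The comparator thus becomes correlated with past drifts, while the current drift remains hidden.

**Theorem 7 (Sharp lower bound).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\mathfrak R(d,T,\delta)\ge(1-\varepsilon)R$ whenever $d\ge C_\varepsilon$, $T\ge C_\varepsilon(d+L)$ and $\delta\le1/2$.*

Appendix B gives the proof.

## 6 Discussion

In high dimension, (2) is the minimax regret to leading order throughout the sublinear regime. When $\log(1/\delta)=o(d\log(T/d))$, Algorithm 1 comes arbitrarily close to it in ratio, so ignorance of the horizon and a linear time budget cost nothing at leading order.

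We leave two questions open. Our upper bounds hold for every $d$, but our lower bound needs large $d$ and does not determine the constant in a fixed dimension. We also do not know whether an anytime algorithm can attain (2) when $\log(1/\delta)$ is comparable to or larger than $d\log(T/d)$. The lower-order terms have not been optimised.

## Appendix A. Proof of the sharp upper bound

We have $\lambda T\le2R$. If $\lambda$ exceeds a fixed positive constant, Theorem 5 follows from $\mathrm{Reg}_T\le2T$. We therefore assume that $\lambda$ is sufficiently small. In particular, $\ell_T=\log(T/d)$ and $\eta\le\lambda\le\mu_t\le3\lambda$.

### A.1 Moments and cautious rounds

Put $s_t=g_t^\top G_tg_t$ and $m_t=\hat g_t^\top C_t\hat g_t$. The definitions give
$$p_t\langle e_t,g_t\rangle^2\le s_t\le1-(1-p_t)\langle e_t,g_t\rangle^2,\qquad\operatorname{tr}C_t\le p_t(2-p_t).\tag{A.1}$$

**Lemma A.1 (Moments).** *Let $u$ be a unit vector and $w=u-z_t$.*

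*(a) $|\mathbb E_tX_t(u)-\langle w,g_t\rangle|\le4\gamma$.*

*(b) $\mathbb E_tX_t(u)^2\le4\|w\|^2/p_t$ and $\mathbb E_t|X_t(u)|^3\le16\|w\|^3/p_t^2$.*

*(c) $\mathbb E_tm_t\le(2-p_t)s_t$ and $m_t\le2B^2/\gamma$.*

*Proof.* Without clipping, the estimate has mean $(1-p)ee^\top g+Gg=g$. Integrating Hoeffding's tail bound gives $\mathbb E_t(|\langle\sigma,g\rangle|-B)_+^2\le4e^{-B^2/2}=4\gamma^2$. Cauchy–Schwarz and $\|w\|\le2$ prove (a).

For (b), combine Cauchy–Schwarz with $\mathbb E_t\langle\sigma,x\rangle^4\le3\|x\|^4$ and $\mathbb E_t\langle\sigma,x\rangle^6\le15\|x\|^6$. On the branch $Z=0$, use $|X_t(u)|\le\|w\|$.

The choice of basis makes $\sigma^\top C_t\sigma=\operatorname{tr}(GC_t)$ for every sign pattern. This gives the range in (c). By (A.1),
$$\mathbb E_tm_t\le\frac{s_t}p\{(1-p)e^\top C_te+\operatorname{tr}(GC_t)\}=\frac{s_t}p\operatorname{tr}C_t\le(2-p)s_t.\qquad∎$$

**Lemma A.2 (Cautious rounds).** *There are at most $2\lceil32\varepsilon T\rceil$ cautious rounds. Consequently $\sum_tb_tp_t\le C\varepsilon\lambda T$.*

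*Proof.* After $\lceil32\varepsilon T\rceil$ cautious rounds, the quadratic $\sum_s\|u-z_s\|^2/p_s$ has leading coefficient at least $16T/\varepsilon^6$. From then on, the live set has diameter at most $\varepsilon^2/2$. In each later cautious round, every live point is at least $\varepsilon^2/2$ from $z_t$, so its value increases by at least $1/(8\varepsilon^3)$. Another $\lceil32\varepsilon T\rceil$ such rounds leave no live points. ∎

### A.2 Concentration for one comparator

**Lemma A.3.** *For each fixed unit $u$, with probability at least $1-2e^{-\Lambda}$,*
$$\sum_t\langle u-a_t,g_t\rangle\le F_T(u)+\lambda\sum_t(1-s_t)+\lambda T+6\varepsilon\lambda T+\sqrt{dT}.$$

*Proof.* Write $X_t=X_t(u)$, $r_t=\|u-z_t\|^2/p_t$ and $D_t=(Z_t-p_t)\langle e_t,g_t\rangle$. Exploratory actions have norm at most $\sqrt{d/T}$, and $\|(1-p_t)e_t-z_t\|\le\gamma$. By Lemma A.1(a),
$$\langle u-a_t,g_t\rangle\le\mathbb E_tX_t+D_t+5\gamma+\sqrt{d/T}.\tag{A.2}$$

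For all real $x$,
$$e^{-x-x^2/2}\le1-x+\min\{x^2/2,|x|^3/3\}.\tag{A.3}$$
For $x\le0$ this follows from $\log(1+y)\ge y-y^2/2$ with $y=-x$. For $x\ge0$, the second derivative of the left side is at most $\min\{1,2x\}$. Hence Lemma A.1(b) gives, for predictable $\mu>0$,
$$\frac1\mu\log\mathbb E_te^{\mu(\mathbb E_tX_t-X_t-\mu X_t^2/2)}\le\mu r_t\min\Bigl\{2,\frac{16\mu\|u-z_t\|}{3p_t}\Bigr\}.\tag{A.4}$$

*Live rounds.* If $u$ is live and the round is not cautious, then $\lambda\|u-z_t\|/p_t\le\varepsilon$. Thus on every live round, cautious or not, the right side of (A.4) at $\mu=\mu_t$ is at most $(b_tp_t-\gamma)r_t$. It follows that
$$A_t=\mathbf 1\{u\text{ live}\}\{\mathbb E_tX_t-f_t(u)+\gamma r_t\}\quad\text{satisfies}\quad\mathbb E_te^{\mu_tA_t}\le1 .$$
The variable $D_t$ is centred, $|D_t|\le1$, and $\mathbb E_tD_t^2\le p_t(1-s_t)$ by (A.1). Hence $\log\mathbb E_te^{xD_t}\le\frac12x^2(1+x)p_t(1-s_t)$ for $x\in[0,1]$. Apply Hölder's inequality with weights $1-\vartheta$ and $\vartheta=p_t/2+\varepsilon$:
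$$\log\mathbb E_te^{\lambda(A_t+D_t)}\le\vartheta\log\mathbb E_te^{\lambda D_t/\vartheta}\le(1+\varepsilon)\lambda^2(1-s_t).$$
Since $\Lambda/\lambda=\lambda T$, with probability at least $1-e^{-\Lambda}$,
$$\sum_t(A_t+D_t)\le(1+\varepsilon)\lambda\sum_t(1-s_t)+\lambda T.\tag{A.5}$$

*Remaining rounds.* Apply (A.4) with $\mu=\gamma$, noting that $\gamma\le\mu_t$ and $2\gamma\le b_tp_t$. With probability at least $1-e^{-\Lambda}$, the sum of $\mathbb E_tX_t-f_t(u)$ over non-live rounds is at most $\Lambda/\gamma=\gamma T/\varepsilon^2$. If any such round exists, then $\sum_{\text{live}}r_t>T/\varepsilon^2$. If none exists, the sum is zero. In both cases it is at most $\gamma\sum_{\text{live}}r_t$. Add this bound to (A.5) and use (A.2). ∎

### A.3 The Gaussian potential

*Proof of Theorem 5.* Define
$$\Phi_t=\min_\nu\frac1\eta\log\int_{\mathbb R^d}\exp\{\eta[F_t(u)+\nu(1-\|u\|^2)]\}\,du .$$
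The objective is convex in $\nu$, and its stationarity condition is the constraint in line 1 of Algorithm 2. Also $\Phi_0=\frac d{2\eta}\log(2\pi e/d)$.

*Step 1: bound the increments.* Keeping the previous minimiser gives
$$\Phi_t-\Phi_{t-1}\le\eta^{-1}\log\mathbb E_{u\sim N(z_t,C_t)}e^{\eta f_t(u)}.$$
Put $w=\eta C_t^{1/2}\hat g_t$ and $N=\eta C_t^{1/2}(\mu_t\hat g_t\hat g_t^\top+2b_tI)C_t^{1/2}$. The logarithm equals $-\frac12\log\det(I-N)+\frac12w^\top(I-N)^{-1}w$. By Lemma A.1(c),
$$\|N\|\le\operatorname{tr}N\le\eta(\mu_tm_t+4b_tp_t)\le C\varepsilon^7B^2\le\varepsilon .$$
Therefore
$$\Phi_t-\Phi_{t-1}\le\frac{H_t+2b_tp_t}{1-\varepsilon},\qquad H_t=\frac{\eta+\mu_t}2m_t .$$

Lemma A.1(c) also gives $0\le H_t\le M:=4B^2/\varepsilon$ and $\mathbb E_tH_t\le\eta+\lambda s_t+3\varepsilon\lambda$. Convexity gives $\log\mathbb E_te^{\varepsilon H_t/M}\le(e^\varepsilon-1)\mathbb E_tH_t/M$. Thus, with probability at least $1-e^{-\Lambda}$,
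$$\sum_tH_t\le(1+\varepsilon)\sum_t\mathbb E_tH_t+M\Lambda/\varepsilon .$$
Here $M\Lambda/\varepsilon=4B^2\varepsilon^6\lambda T\le\varepsilon\lambda T$. With Lemma A.2,
$$\Phi_T-\Phi_0\le\eta T+\lambda\sum_ts_t+C\varepsilon\lambda T.\tag{A.6}$$

*Step 2: cover the sphere.* Let $\kappa=\sqrt{d/T}$. Take a $\sqrt\kappa$-net of the unit sphere and add the $2d$ signed coordinate vectors. The resulting set $\mathcal N$ can be chosen with $|\mathcal N|\le2\cdot3^de^{d\ell_T/4}$. Since $(2|\mathcal N|+1)e^{-\Lambda}\le\delta$, with probability at least $1-\delta$ both (A.6) and Lemma A.3 for all of $\mathcal N$ hold.

Choose $u\in\mathcal N$ within $\sqrt\kappa$ of the direction of $S_T$. Then $\langle u,S_T\rangle\ge(1-\kappa/2)\|S_T\|$. Let $\varpi$ put mass $1-\kappa$ on $u$ and spread mass $\kappa$ uniformly over the signed coordinate vectors. Its mean $\bar u$ satisfies $\langle\bar u,S_T\rangle\ge\|S_T\|-\frac32\sqrt{dT}$, and its covariance dominates $\kappa I/d$.

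*Step 3: compare with the potential.* The Gaussian with the same first two moments as $\varpi$ has expected squared norm $1$ and gives the quadratic $F_T$ the same mean. Applying the Gibbs variational inequality to this Gaussian gives
$$\mathbb E_\varpi F_T\le\Phi_T-\Phi_0+\frac d{2\eta}\log\frac1\kappa=\Phi_T-\Phi_0+\eta T .$$
Average Lemma A.3 over $\varpi$ and insert (A.6). The terms involving $s_t$ cancel, leaving
$$\mathrm{Reg}_T\le2(\eta+\lambda)T+C\varepsilon\lambda T+\tfrac52\sqrt{dT}.$$
Finally, $2(\eta+\lambda)T\le R+\sqrt{12dT}$ and $\lambda\le2R/T$. ∎

## Appendix B. Proof of the sharp lower bound

Fix $\varepsilon\in(0,1/10]$ and any sequence of problems and learners with $\delta\le1/2$, $d\to\infty$ and $T/(d+L)\to\infty$. It suffices to construct, far enough along the sequence, an adversary with
$$\mathbb P\{\mathrm{Reg}_T\ge(1-C\varepsilon)R\}>\delta .$$
Notation introduced here is local to this appendix. The symbols $O$ and $o$ may depend on $\varepsilon$, but are uniform over rounds, actions and learners. All inequalities are asserted eventually along the sequence.

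### B.1 Parameters and noise

Put $m=d-1$, $r=R/T\to0$ and $\ell'=\log(1/r^2)$. We have $\ell_T-\ell'=\log\{R^2/(dT)\}$ and $R^2/(dT)\to\infty$. Hence $0\le dT(\ell_T-\ell')=o(R^2)$, and replacing $\ell_T$ by $\ell'$ in (2) changes $R$ by $o(R)$.

Define
$$\nu=\frac{(1-2\varepsilon)\ell'}{4T},\qquad q=e^{-\nu},\qquad p_t=r^\varepsilon q^{2(t-1)},\qquad\tau_t=\sqrt{\frac{2(1-\varepsilon)p_t}m}.$$
Then $r^{1-\varepsilon}\le p_t\le r^\varepsilon$ for $t\le T$. Next set
$$\chi=\max\Bigl\{\varepsilon,\tfrac12\arctan\sqrt{4L/(d\ell')}\Bigr\},\qquad\beta=\sqrt{2\nu}\cot\chi,$$
$$\varphi=\arctan\beta,\qquad\rho=\frac{\sqrt{1-q^2}\,\sin\varphi}{1-q\cos\varphi}.$$
Let $\alpha=\sqrt{2(1-\varepsilon)L/(mT)}$ if $L\ge\varepsilon^2r^2T$, and $\alpha=0$ otherwise. These choices satisfy
$$m\nu\le r^2,\quad m(\alpha+\beta)^2=O(r^2),\quad\beta^2T=O(\ell'),\quad\sqrt{2m}\,(\alpha+\beta)\rho\ge(1-C\varepsilon)r.\tag{B.1}$$
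To check the last claim, note that $\nu\to0$ gives $\rho=(1+o(1))\sin2\chi$. Up to an error $C\varepsilon R$, the quantity $T\sqrt{2m}(\alpha+\beta)\rho$ is therefore
$$\sqrt{dT\ell'}\,(1+\cos2\chi)+2\sqrt{TL}\,\sin2\chi .$$
Our $\chi$ is within $\varepsilon$ of the maximiser, and the maximum is $\sqrt{dT\ell'}+\sqrt{T(d\ell'+4L)}$.

On $\mathbb R\times\mathbb R^m$, let
$$\Sigma=\frac{1-2\varepsilon}d\operatorname{diag}(1/\varepsilon,I_m),\qquad v(a)=a^\top\Sigma a,\qquad b(x)=1-\varepsilon-\|x\|^2 .$$
With $\phi_\Sigma$ the $N(0,\Sigma)$ density, define probability densities
$$f=\phi_\Sigma\,b_+^4/Z,\qquad\tilde f=\phi_\Sigma\bigl(b_+^4+r^3\mathbf 1\{\|x\|\le1-\varepsilon/4\}\bigr)/\tilde Z .$$

**Lemma B.1 (Bounded noise).** *Let $\xi\sim f$ and $0\ne a=(a_0,a_\perp)\in B_2^d$.*

*(a) $\mathbb E\xi=0$, $\mathbb E\langle a,\xi\rangle^2\le v(a)$ and $\mathbb E\langle a,\xi\rangle^4=O(v(a)^2)$.*

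*(b) The variable $\langle a,\xi\rangle/\sqrt{v(a)}$ has a $C^1$ density with location Fisher information at most $1+o(1)$.*

*(c) If $\|h\|\le r^{\varepsilon/4}$, then $\mathrm{KL}(\mathrm{Law}(\xi-h)\,\|\,\tilde f)\le(\frac12+o(1))h^\top\Sigma^{-1}h+O(r^3)$.*

*(d) $\|a_\perp\|^2/v(a)\le(1+C\varepsilon)\,m\,(1-a_0)$.*

*Proof.* Jensen's inequality gives $Z\ge(1-\varepsilon-\operatorname{tr}\Sigma)_+^4\ge(\varepsilon/2)^4$. Thus $f=O(\phi_\Sigma)$, which bounds the fourth moment, and $\mathbb Eb(\xi)^{-j}=O(1)$ for $j=1,2$.

Write $f=e^{-U}$ where it is positive, so that $\nabla U=\Sigma^{-1}x+8x/b$. Coordinate sign symmetry makes $\xi$ centred with diagonal covariance. Integration by parts gives $1=\mathbb E[\xi_i\partial_iU]\ge\mathbb E\xi_i^2/\Sigma_{ii}$, proving (a).

Since $\Sigma^{-1}\succeq\varepsilon dI$, another integration by parts gives
$$\mathbb E[\nabla U\nabla U^\top]=\mathbb E\nabla^2U=\Sigma^{-1}+\mathbb E\Bigl[\frac{8I}b+\frac{16\xi\xi^\top}{b^2}\Bigr]\preceq(1+o(1))\Sigma^{-1}.$$
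The marginal in (b) has a $C^1$ density because $f$ is $C^1$ with compact support. Its score is the conditional expectation of $-\langle\Sigma a,\nabla U\rangle/\sqrt{v(a)}$. Jensen's inequality proves (b).

The divergence in (c) equals
$$\tfrac12h^\top\Sigma^{-1}h+\log\frac{\tilde Z}Z+\mathbb E\log\frac{b(\xi)^4}{b_+(\xi-h)^4+r^3}.$$
The middle term is $O(r^3)$. On the symmetric set $\{b(\xi)\ge4\|h\|\}$, the ratio $y=(2\langle\xi,h\rangle-\|h\|^2)/b(\xi)$ satisfies $|y|\le1/2$. The last integrand is then at most $-4\log(1+y)\le-4y+4y^2$, which contributes $O(\|h\|^2)$ by symmetry. The complement has probability $O(\|h\|^4)$, and the integrand there is at most $3\log(1/r)$. It also contributes $O(\|h\|^2)$. As $\|h\|^2\le h^\top\Sigma^{-1}h/(\varepsilon d)$, this proves (c).

Finally, $\|a_\perp\|^2\le1-a_0^2$ and $a_0\le\varepsilon+a_0^2/(4\varepsilon)$ give
$$\frac{\|a_\perp\|^2}{a_0^2/\varepsilon+\|a_\perp\|^2}\le\frac{(1-a_0)(1+a_0)}{1+(1/\varepsilon-1)a_0^2}\le(1+\varepsilon)(1-a_0).$$
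This proves (d). ∎

### B.2 An idealised interaction

For $x\in\mathbb R^m$, define
$$\mathsf u(x)=\frac{(1,x)}{\sqrt{1+\|x\|^2}},\qquad\mathsf O(x)=\begin{pmatrix}-x^\top\\I_m\end{pmatrix}(I+xx^\top)^{-1/2}.$$
The matrix $[\mathsf u(x),\mathsf O(x)]$ is orthogonal. The map $\mathsf u$ is $1$-Lipschitz, being the projection of $(1,x)$ onto the ball. Moreover,
$$\mathsf O(x)^\top\mathsf u(x')=(I+xx^\top)^{-1/2}(x'-x)/\sqrt{1+\|x'\|^2}.$$
Consequently,
$$\begin{aligned}1-\langle\mathsf u(x),\mathsf u(x')\rangle&\le\tfrac12\|x'-x\|^2,\\\|\mathsf O(x)^\top\mathsf u(x')-(x'-x)\|&\le\|x'-x\|\min\{1,\|x\|^2+\|x'\|^2\}.\end{aligned}\tag{B.2}$$

We first define a law $Q$ under which gains may be unbounded and may depend on the current action. Appendix B.4 removes both defects. Extend the learner's strategy arbitrarily to observations outside $[-1,1]$.

Start with $W_1\sim N(0,I_m)$ and $x_1=0$. In round $t$, write vectors of $\mathbb R^d$ in the frame $[\mathsf u(x_t),\mathsf O(x_t)]$, and let $\mu_t$ be the learner's conditional law of $a_t$. Call $t\le T$ *active* if $\int(1-a_0)\,d\mu_t\le p_t$, and *radial* otherwise.

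On a radial round, set $g_t=(r/(\varepsilon p_t),0)$, which has norm $o(1)$. On an active round, put
$$J_t=\int\frac{a_\perp a_\perp^\top}{v(a)}\,d\mu_t,\quad B_t=(J_t+\varepsilon p_tI)^{-1/2},\quad A_t=B_tJ_tB_t,\quad k_t=\frac{B_ta_{t,\perp}}{\sqrt{v(a_t)}}.$$
Quotients with denominator $v(0)$ or $\sqrt{v(0)}$ are taken to be zero. Draw a fresh $\xi_t\sim f$ and set
$$g_t=(0,w_t)+\xi_t-h_t,\qquad w_t=(\alpha+\beta)B_tW_t,\qquad h_t=\alpha\langle k_t,W_t\rangle\frac{\Sigma a_t}{\sqrt{v(a_t)}}.$$
The observation on an active round is therefore
$$Y_t=\beta\sqrt{v(a_t)}\,\langle k_t,W_t\rangle+\langle a_t,\xi_t\rangle.\tag{B.3}$$

On radial rounds and for all $t>T$, set $A_t=0$ and $k_t=0$, and omit terms containing $k_t$. In every round, including $t>T$, draw a fresh $\Gamma_t\sim N(0,I_m)$ and update
$$\begin{aligned}G_t&=\beta(I-A_t)^{1/2}W_t+\Gamma_t,&N_t&=k_tY_t/\sqrt{v(a_t)}+(I-A_t)^{1/2}G_t,\\W_{t+1}&=W_t/\cos\varphi-\sin\varphi\,N_t,&x_{t+1}&=x_t+\tau_t\sqrt{1-q^2}\,\cos\varphi\,N_t.\end{aligned}\tag{B.4}$$
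The auxiliary signal $G_t$ supplies information in directions that the learner neglects.

Let $\mathcal H_t$ be generated by $(a_s,Y_s,G_s)_{s\le t}$. The type of round $t$ and the objects $x_t,\mu_t,A_t,B_t$ are $\mathcal H_{t-1}$-measurable. In this appendix, $\mathbb E_t$ conditions on $W_1$ and all draws before round $t$.

We have $\mathbb E_tk_tk_t^\top=A_t\preceq I$. Lemma B.1(d) gives $\|k_t\|^2=O(mr^{\varepsilon-1})$. On active rounds it also gives $\operatorname{tr}J_t\le(1+C\varepsilon)mp_t$, so Jensen's inequality yields
$$\|B_t\|\le(\varepsilon p_t)^{-1/2},\qquad\operatorname{tr}B_t\ge(1-C\varepsilon)m/\sqrt{p_t}.\tag{B.5}$$

By (B.3), $N_t=\beta W_t+\zeta_t$, where $\zeta_t=\zeta_t'+\zeta_t''$ and
$$\zeta_t'=\frac{k_t\langle a_t,\xi_t\rangle}{\sqrt{v(a_t)}}+(I-A_t)^{1/2}\Gamma_t,\qquad\zeta_t''=\beta(k_tk_t^\top-A_t)W_t .$$
These are conditionally uncorrelated martingale differences. Lemma B.1(a) and (B.1) give
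$$\mathbb E_t\zeta_t'\zeta_t'^\top\preceq I,\qquad\mathbb E_t\|\zeta_t'\|^4=O(m^2/r),\qquad\mathbb E_t\|\zeta_t''\|^2=O(r)\|W_t\|^2.\tag{B.6}$$

The hidden state obeys $W_{t+1}=\cos\varphi\,W_t-\sin\varphi\,\zeta_t$. Hence
$$\mathbb E_t\|W_{t+1}\|^2\le\cos^2\varphi\,\|W_t\|^2+\sin^2\varphi\,\{m+O(r)\|W_t\|^2\}.$$
In particular, $\|W_t\|^2+(T-t)m\beta^2$ is a nonnegative supermartingale for $t\le T$. Induction and Ville's inequality give, respectively,
$$\sup_t\mathbb E\|W_t\|^2\le(1+o(1))m,\qquad Q\Bigl(\max_{t\le T}\|W_t\|^2>\frac mr\Bigr)\le r(1+\beta^2T)=o(1).\tag{B.7}$$

### B.3 The hidden state and the comparator

We use the Gaussian transport and logarithmic Sobolev inequalities [Talagrand, 1996; Gross, 1975]. For a $C^1$ density $\pi$ on $\mathbb R^m$, with $\mathcal W_2$ the quadratic Wasserstein distance, they state that
$$\mathcal W_2^2(\pi,N(0,I))\le2\,\mathrm{KL}(\pi\,\|\,N(0,I))\le\int_{\pi>0}\|\nabla\log\pi(w)+w\|^2\pi(w)\,dw.\tag{B.8}$$

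**Lemma B.2 (The state stays hidden).** *Uniformly over $t$ and symmetric $\mathcal H_{t-1}$-measurable matrices $K$ with $\|K\|\le1$,*
$$\mathbb E|\langle W_t,KW_t\rangle-\operatorname{tr}K|=o(m).$$

*Proof.* Write $c=\cos\varphi$. By (B.4), $W_s-c^{t-s}W_t$ is $\mathcal H_{t-1}$-measurable for $s\le t$. Bayes' formula shows that the conditional density $\pi_t$ of $W_t$ given $\mathcal H_{t-1}$ is proportional to
$$e^{-\|W_1\|^2/2}\prod_{s<t}\mathcal L_s(W_s).$$
Here $\mathcal L_s$ is the likelihood of $(Y_s,G_s)$ given $a_s$ and $\mathcal H_{s-1}$, or of $G_s$ alone when $k_s=0$. The learner's kernels do not depend on the hidden state and cancel.

The scores $\mathsf s_s=\nabla\log\mathcal L_s(W_s)$ are martingale differences. By (B.3) and Lemma B.1(b),
$$\mathbb E_s\|\mathsf s_s\|^2\le\beta^2\{(1+o(1))\operatorname{tr}A_s+\operatorname{tr}(I-A_s)\}\le(1+o(1))\beta^2m .$$
Now $\nabla\log\pi_t(W_t)=-c^{t-1}W_1+\sum_{s<t}c^{t-s}\mathsf s_s$. Its summands are orthogonal and $\beta^2c^2=1-c^2$, so its second moment is at most $(1+o(1))m$.

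The density $\pi_t$ is $C^1$ with Gaussian decay. Integration by parts gives $\mathbb E\langle\nabla\log\pi_t(W_t),W_t\rangle=-m$. With (B.7), we conclude that
$$\mathbb E\|\nabla\log\pi_t(W_t)+W_t\|^2=o(m).$$
By (B.8), conditionally on $\mathcal H_{t-1}$ we can couple $W_t$ to a standard Gaussian $\tilde W$, with $\mathbb E\|W_t-\tilde W\|^2=o(m)$. Since $\mathbb E|\langle\tilde W,K\tilde W\rangle-\operatorname{tr}K|\le\sqrt{2m}$, Cauchy–Schwarz finishes the proof. ∎

The sequence $x_t$ converges in $L^2$, because $\tau_t$ decays geometrically. Our comparator is $u=\mathsf u(x_\infty)$. Write $(u_{t,0},u_{t,\perp})$ for its coordinates in the frame of round $t$.

**Lemma B.3 (The comparator).** *Uniformly over $t\le T$ and $K$ as in Lemma B.2,*
$$\mathbb E\bigl(1-u_{t,0}-(1-\varepsilon)p_t\bigr)_+=o(p_t),\qquad\mathbb E|\langle u_{t,\perp},KW_t\rangle-\tau_t\rho\operatorname{tr}K|=o(\tau_tm).$$

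*Proof.* Let $V_t=(x_\infty-x_t)/\tau_t$. By (B.4),
$$V_t=\sqrt{1-q^2}\,(\sin\varphi\,W_t+\cos\varphi\,\zeta_t)+qV_{t+1}.$$
The definition of $\rho$ says that $\rho=\sqrt{1-q^2}\sin\varphi+q\rho\cos\varphi$. Put $c_1=\sqrt{1-q^2}\cos\varphi-q\rho\sin\varphi$. Squaring and adding these two identities gives $c_1^2=(1-q^2)(1-\rho^2)$. Also,
$$V_t-\rho W_t=c_1\zeta_t+q(V_{t+1}-\rho W_{t+1}).$$
Iterating and using (B.6)–(B.7), we obtain
$$V_t=\rho W_t\pm\sqrt{1-\rho^2}\,M_t+E_t,\qquad M_t=\sqrt{1-q^2}\sum_{j\ge0}q^j\zeta'_{t+j},\qquad\mathbb E\|E_t\|^2=O(rm).$$

Given the past, $M_t$ is centred with covariance at most $I$. Hence $\mathbb E|\langle M_t,KW_t\rangle|=O(\sqrt m)$.

Next expand $\|M_t\|^2$. Its off-diagonal terms form a martingale with second moment at most $4m$. Its diagonal terms are at most $m$ plus a martingale with second moment $O((1-q^2)m^2/r)=O(rm)$, by (B.6) and (B.1). Thus $\mathbb E(\|M_t\|^2-m)_+=O(\sqrt m)$. Applying Lemma B.2 to $I$ and to $K$ now gives
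$$\mathbb E(\|V_t\|^2-m)_+=o(m),\qquad\mathbb E|\langle V_t,KW_t\rangle-\rho\operatorname{tr}K|=o(m).\tag{B.9}$$

By (B.2), $1-u_{t,0}\le(1-\varepsilon)p_t\|V_t\|^2/m$, which proves the first claim. Both $x_\infty=\tau_1V_1$ and $x_t=\tau_1V_1-\tau_tV_t$ have second moment $O(p_1)=o(1)$. Therefore (B.2) also gives
$$\mathbb E\|u_{t,\perp}/\tau_t-V_t\|^2\le m\,\mathbb E(\|x_t\|^2+\|x_\infty\|^2)+\mathbb E(\|V_t\|^2-m)_+=o(m).$$
The second claim follows from (B.9), (B.7) and Cauchy–Schwarz. ∎

### B.4 From the idealised interaction to an adversary

*Proof of Theorem 7.*

*Step 1: radial rounds.* Let $\bar a_t$ be the mean of $\mu_t$. On a radial round,
$$\langle u-\bar a_t,g_t\rangle\ge\frac r{\varepsilon p_t}\{p_t-(1-u_{t,0})\}\ge r-\frac r{\varepsilon p_t}\bigl(1-u_{t,0}-(1-\varepsilon)p_t\bigr)_+ .$$
The subtracted term has mean $o(r)$ by Lemma B.3. The martingale $\sum_{\text{radial}}\langle\bar a_t-a_t,g_t\rangle$ has $L^1$ norm $O(\sqrt T)=o(R)$.

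*Step 2: active rounds.* By (B.3),
$$\langle u-a_t,g_t\rangle=\langle u_{t,\perp},w_t\rangle+\langle u-a_t,\xi_t\rangle-\langle u,h_t\rangle-\beta\sqrt{v(a_t)}\,\langle k_t,W_t\rangle .$$
Apply Lemma B.3 with $K=\sqrt{\varepsilon p_t}\,B_t$ on active rounds and $K=0$ otherwise. Up to an $L^1$ error $o(r)$, the first term equals $(\alpha+\beta)\tau_t\rho\operatorname{tr}B_t$. This is at least $(1-C\varepsilon)r$ by (B.5) and (B.1).

In fixed coordinates the vectors $\xi_t$ are martingale differences of norm at most one. The sum of the second terms is bounded in absolute value by $\|\sum\xi_t\|+|\sum\langle a_t,\xi_t\rangle|$, whose mean is at most $2\sqrt T$.

The last two terms together are bounded in absolute value by $(\alpha+\beta)\|\Sigma\|^{1/2}|\langle k_t,W_t\rangle|$. Since $\mathbb E_t\langle k_t,W_t\rangle^2\le\|W_t\|^2$, this has mean $O(r/\sqrt d)=o(r)$.

Summing Steps 1 and 2 and using Markov's inequality shows that the event
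$$\mathcal E=\{\mathrm{Reg}_T\ge(1-C\varepsilon)R\}$$
has $Q$-probability $1-o(1)$.

*Step 3: enforce boundedness.* Let $Q'$ agree with $Q$ until the first round with $\|W_t\|^2>m/r$, and use zero gains from that round onward. By (B.7), $Q'(\mathcal E)=1-o(1)$. Before stopping, (B.1), (B.5) and the bound on $\|k_t\|$ give
$$\|w_t\|^2=O(r^\varepsilon),\qquad\|h_t\|^2\le\alpha^2\|k_t\|^2\|W_t\|^2\|\Sigma\|=O(r^\varepsilon).$$
Both norms are thus at most $r^{\varepsilon/4}\le\varepsilon/4$. Since $\|\xi_t\|\le1-\varepsilon/2$, all gains lie in the ball.

If $\alpha=0$, then $h_t=0$ and each gain can be drawn before the current action. In this case $Q'$ is a valid adaptive adversary, and $Q'(\mathcal E)>1/2\ge\delta$ finishes the proof.

*Step 4: remove the dependence on the current action.* Suppose $\alpha>0$. Define $P$ by the same rules as $Q'$, including (B.4) and the stopping rule, with one change. On active rounds before stopping, set $g_t=(0,w_t)+\tilde\xi_t$ for a fresh $\tilde\xi_t\sim\tilde f$. These gains lie in the ball and can be drawn before $a_t$, so $P$ is a valid adaptive adversary.

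As laws of $(W_1,(a_t,g_t,\Gamma_t)_{t\le T})$, $Q'$ and $P$ differ only in the conditional laws of the gains. We have $\mathbb E_t[h_t^\top\Sigma^{-1}h_t]=\alpha^2W_t^\top A_tW_t\le\alpha^2\|W_t\|^2$. The chain rule, Lemma B.1(c) and (B.7) give
$$\mathrm{KL}(Q'\,\|\,P)\le(\tfrac12+o(1))\alpha^2mT+O(Tr^3)=(1-\varepsilon+o(1))L,$$
where we used $L\ge\varepsilon^2r^2T$. The same inequality gives $L\ge\varepsilon^2d\to\infty$. By data processing,
$$Q'(\mathcal E)\log\frac1{P(\mathcal E)}\le\mathrm{KL}(Q'\,\|\,P)+\log2 .$$
Hence $\log(1/P(\mathcal E))<L$ eventually, which is $P(\mathcal E)>\delta$. ∎

## Appendix C. Comparisons with earlier work

Mixing a boundary action with occasional exploration follows Abernethy and Rakhlin [2009] and Bubeck et al. [2012]. Paying for estimation error with a bias or a negative regret term appears in Abernethy and Rakhlin [2009], Lee et al. [2020] and Zimmert and Lattimore [2022]. Mayo [2026] implements this idea by contracting the state when a matrix test fails, and controls the noise by a martingale dilation. Algorithm 1 takes the idea of contraction from that work. It contracts in every round, and the residual potential replaces the test and the dilation.

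In Algorithm 2, the metric $G_t$ and the two-branch estimator are adapted from Mayo [2026]. The Gaussian update is a projected exponential-weights method of the kind studied by van der Hoeven et al. [2018]. It is closely related to the log-determinant method of Zimmert and Lattimore [2022]. Inequalities such as (A.3) are standard in martingale concentration; see Fan et al. [2015].

The update of $W_t$ in (B.4) follows the feedback code of Schalkwijk and Kailath [1966]. The score calculation in Lemma B.2 is the one behind the van Trees inequality [Gill and Levit, 1995]. Mayo [2026] also masks a perpendicular signal with radial noise, in a lower bound for data-dependent guarantees. Spending a divergence of order $\log(1/\delta)$ to obtain a tail bound follows the pattern of Gerchinovitz and Lattimore [2016].
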